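# Learning with Ordinal Complementarities and Diminishing Returns on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Fictitious play converges in nondegenerate two-player games with ordinal complementarities and diminishing marginal returns (Berger, 2003, 2008). We ask on which networks this remains true. Payoffs are sums of bilateral payoffs, and complementarity is a strict single-crossing condition along every link, imposed also at mixtures of adjacent strategies. We show that the theorem extends to all starlike networks, that is, to trees with at most one vertex of degree above two. It holds there for simultaneous updating and arbitrary tie-breaking. For suitable weighted initial beliefs and tie-breaking, it fails on every network that contains a ring, or two vertices of degree above two at distance at least three. Hence a connected network is starlike if and only if the theorem holds on all of its subdivisions.

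*Journal of Economic Literature* classification numbers: C72, D83, D85.

**Key words** Fictitious Play, Networks, Ordinal Complementarities, Diminishing Returns.

## 1 Introduction

In Brown's (1951) *fictitious play* (FP), each player best responds to the empirical distribution of her opponents' past moves. A game has the *fictitious play property* (FPP) if these beliefs always approach the set of Nash equilibria. Two-player zero-sum games have it (Robinson, 1951), as do weighted potential games (Monderer and Shapley, 1996) and games with strategic complementarities and a unique equilibrium (Milgrom and Roberts, 1991). Shapley's (1964) game does not.

Krishna (1992) obtained convergence from strategic complementarities and diminishing marginal returns, using a tie-breaking rule. Berger (2003, 2008) showed that in nondegenerate bimatrix games the rule is unnecessary and ordinal complementarities suffice. His proof uses the geometry of the plane: an improvement path made of unit steps cuts off its own way back. This argument is unavailable once a third player is added. Suppose, then, that the players are the vertices of a network, and that each uses a single strategy against all her neighbors. On which networks does the theorem survive?

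The closest convergence results on networks are those of Ewerhart and Valkanova (2020). They treat zero-sum networks and, under acyclicity or a condition on payoffs, networks of strategically zero-sum, weighted potential, or $2\times2$ games. Our bilateral games need not be of any of these kinds, and need not even have an ordinal potential (Sela, 1992). Other results for many players with complementarities concern different dynamics. Hofbauer and Sandholm (2002) study stochastic FP. Ghosh (2026) shows that continuous adjustment of scalar actions toward increasing Lipschitz best responses converges for three players and can cycle for four.

Call a vertex of degree at least three a *branch vertex*, and call a tree with at most one branch vertex *starlike*. Paths and stars are examples. We prove that on a starlike network every FP process converges in every nondegenerate game with ordinal complementarities and diminishing marginal returns, as defined in Section 2. The case of a single link contains Berger's theorem. We then construct counterexamples, with suitably chosen weighted initial beliefs and tie-breaking, on all networks with a ring or with two branch vertices at distance at least three. This answers the question up to subdivision of links. Trees with several branch vertices, all within distance two of each other, remain undecided.

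The convergence proof has two ingredients. The first extends the Improvement Principle of Monderer and Sela (1997) from single moves to *moving averages* of play. Averaging makes the effect of simultaneous switches a second-order error. The second is a potential for local moves. Along a path, its construction is a piecewise linear counterpart of the Lyapunov function that Fiedler and Gedeon (1999) found for the tridiagonal differential equations of Smillie (1984).

Section 2 fixes notation. Section 3 studies moving averages, and Section 4 proves convergence. The counterexamples are in Section 5, and Section 6 discusses the results.

## 2 Notation and Definitions

### 2.1 Fictitious Play on a Network

A *network* is a finite connected simple graph with at least two vertices, the players. We write $u\sim v$ for neighbors, and call a cycle of the graph a *ring*. A *subdivision* replaces links by paths.

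Player $v$ has pure strategies $0,1,\dots,n_v$, where $n_v\ge1$. Her payoff at the profile $x$ is
$$\sum_{u\sim v}A^{vu}(x_v,x_u).$$
All games below have this polymatrix form.

**Definition 1** An *FP process* starts in some round $t_0\ge1$ from an arbitrary mixed profile $\sigma(t_0)$. In round $t$ every player $v$ chooses a pure best response $x_v(t)$ to $\sigma(t)$, and
$$\sigma_v(t+1)=\frac{t\,\sigma_v(t)+\mathbf e_{x_v(t)}}{t+1}.$$

Thus $t_0$ is the weight of the initial beliefs. The FPP refers to all such processes.

### 2.2 Complementarities, Diminishing Returns, and Nondegeneracy

We identify a real number $y\in[0,n_v]$ with the mixture of $\lfloor y\rfloor$ and $\lceil y\rceil$ that has mean $y$, and put $X=\prod_v[0,n_v]$. For $1\le i\le n_v$ let
$$d^{vu}_i(j)=A^{vu}(i,j)-A^{vu}(i-1,j),$$
interpolated linearly between consecutive integers $j$. The *gain* of player $v$ from the step $i-1\to i$ is
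$$g_{vi}(x)=\sum_{u\sim v}d^{vu}_i(x_u),\qquad x\in X.$$

**Definition 2** A game has

(i) *ordinal complementarities* (OC), if $g_{vi}(x)\ge0$ implies $g_{vi}(x')>0$ whenever $x\le x'$ in $X$ and $x_u<x'_u$ for some $u\sim v$;

(ii) *strategic complementarities* (SC), if all $d^{vu}_i$ are strictly increasing;

(iii) *diminishing marginal returns* (DMR), if $g_{vi}>g_{v,i+1}$ on $X$ for all $v$ and $i<n_v$.

Clearly SC implies OC.

A *cell* of $X$ is a product whose factors are single integers or intervals $[i-1,i]$. Its *indifference system* consists of the equation $g_{vi}(x)=0$ for each player $v$ whose factor is an interval $[i-1,i]$. This is a square affine system in the coordinates of those players.

**Definition 3** A game is *nondegenerate* if the indifference system of every cell is nonsingular or has no solution in the cell.

For each cell this is an open condition on payoffs. It holds for almost all payoffs, because a singular system is solvable only for a null set of constant terms.

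Call $x\in X$ *stationary* if $g_{vi}(x)=0$ whenever $i-1<x_v<i$. In a nondegenerate game the set $Z$ of stationary points is finite. It contains all pure profiles.

For two players, Berger's assumptions imply ours. They make the numbers $d^{vu}_i(0),d^{vu}_i(1),\dots$ nonzero, with the negative ones first, which gives OC. A cell with one mixing player then has no solution. If a cell with two mixing players has a solution, both slopes are nonzero and the system is nonsingular.

## 3 Moving Averages of Fictitious Play

In this section the network is arbitrary. Fix a game with DMR and an FP process, and let $M$ bound all $|g_{vi}|$. Let $G_{vi}(t)$ be $t$ times the expected gain against $\sigma(t)$. Then
$$G_{vi}(t+1)-G_{vi}(t)=g_{vi}(x(t)).$$
By DMR there is $\delta>0$ with $G_{vi}(t)-G_{v,i+1}(t)\ge\delta t$. Consequently
$$x_v(t)\ge i\ \Longrightarrow\ G_{vi}(t)\ge0,\qquad x_v(t)<i\ \Longrightarrow\ G_{vi}(t)\le0. \tag{1}$$

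Define the moving averages
$$y^h(t)=\frac1h\sum_{s=t}^{t+h-1}x(s)\in X.$$
For two rounds $s,s'$ put
$$D(s,s')=\sum\bigl(|G_{vi}(s)|+|G_{vi}(s')|\bigr),$$
where the sum is over all $(v,i)$ with $\{x_v(s),x_v(s')\}=\{i-1,i\}$.

The first lemma says that every coordinate of a moving average moves in a weakly profitable direction.

**Lemma 1** *Fix $h$. For all large $t$, each player uses at most two adjacent strategies in the rounds $t,\dots,t+h$. Moreover, if $\{x_v(t),x_v(t+h)\}=\{i-1,i\}$, then*
$$\bigl(y^h_v(t+1)-y^h_v(t)\bigr)\,g_{vi}(y^h(t))=\frac{|G_{vi}(t)|+|G_{vi}(t+h)|}{h^2}.$$

*Proof* Suppose $x_v(s)\le i-1$ and $x_v(s')\ge i+1$ for two of these rounds. Then $G_{vi}(s)\le0$ and $G_{vi}(s')\ge\delta s'$. Hence $\delta t\le Mh$, which is false for large $t$.

The profiles played in these rounds therefore lie in one cell, on which $g_{vi}$ is affine. So
$$g_{vi}(y^h(t))=\frac{G_{vi}(t+h)-G_{vi}(t)}h,\qquad y^h_v(t+1)-y^h_v(t)=\frac{x_v(t+h)-x_v(t)}h.$$
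Multiply these equations and use (1). □

Next we show that a moving average is nearly stationary if the quantity
$$E_L(t)=\frac1{L^3}\sum_{t\le s<s'<t+L}D(s,s')$$
is small.

**Lemma 2** *For every $\varepsilon>0$ there is $\eta>0$ such that, for each $L\ge1/\eta$ and all large $t$, the inequality $E_L(t)\le\eta$ implies $\operatorname{dist}(y^L(t),Z)\le\varepsilon$.*

*Proof* Write $y=y^L(t)$, and suppose $i-1<y_v<i$. Put $m=\operatorname{dist}(y_v,\mathbb Z)$ and $\gamma=|g_{vi}(y)|$. In the window, $v$ uses each of $i-1$ and $i$ at least $mL$ times. Hence
$$L^3E_L(t)\ge mL\sum_{s=t}^{t+L-1}|G_{vi}(s)|.$$
Since $|G_{vi}(t+L)-G_{vi}(t)|=\gamma L$, we have $|G_{vi}|\ge\gamma L/2$ at $t$ or at $t+L$. Increments are bounded by $M$, so $|G_{vi}|\ge\gamma L/4$ in at least $\gamma L/(4M)-1$ rounds of the window. It follows that
$$m\gamma^2\le16M\,E_L(t)+4M^2/L.$$
Set $m\gamma^2=0$ when $y_v$ is an integer. The sum of $m\gamma^2$ over all players is then a continuous function of $y\in X$ that vanishes exactly on $Z$. The claim follows by compactness. □

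## 4 Fictitious Play on Starlike Networks

We first replace each gain by an increasing function with the same signs.

**Lemma 3** *Assume OC and fix $(v,i)$. There are strictly increasing piecewise linear functions $f_u$, $u\sim v$, and a constant $c>0$ such that $f(x)=\sum_{u\sim v} f_u(x_u)$ has the same sign as $g_{vi}$ on $X$, and $|f|\ge c|g_{vi}|$.*

*Proof* If $g_{vi}$ has no zero, take $f_u(y)=y\pm K$ with $K$ large.

Otherwise fix $u$ and write $d=d^{vu}_i$. The sum of the other terms of $g_{vi}$ ranges over a compact interval, which we write as $-I$. The set $J=d^{-1}(I)$ is nonempty, and every $y\in J$ is the $u$-coordinate of a zero of $g_{vi}$. For such $y$, OC gives $d(y')>d(y)$ for $y'>y$ and $d(y')<d(y)$ for $y'<y$.

So $J$ is a closed interval on which $d$ increases strictly. To its left $d$ lies below $I$, and to its right $d$ lies above $I$. Let $f_u$ equal $d$ on $J$, and continue it with slope one outside $J$. Replacing $d$ by $f_u$ changes no sign of the sum, and hence preserves OC. Repeat this for each neighbor.

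Finally, triangulate $X$ so that $f$ and $g_{vi}$ are affine and weakly of one sign on each simplex. Comparing their values at the vertices gives $c$. □

The shape of the network is used only in the next lemma.

**Lemma 4** *Let a game with OC on a starlike network be given. There are a Lipschitz function $\Phi:X\to\mathbb R$ and constants $c,C>0$ with the following property. If $x,x'\in\prod_v[i_v-1,i_v]$ and $(x'_v-x_v)\,g_{vi_v}(x)\ge0$ for all $v$, then*
$$\Phi(x')-\Phi(x)\ge c\sum_v(x'_v-x_v)\,g_{vi_v}(x)-C\|x'-x\|_\infty^2 .$$

*Proof* We construct $\Phi$ in the form
$$\Phi(x)=\sum_v\int_0^{x_v}\alpha_v+\sum_{\text{links }uv}\int_0^{x_u}\!\!\int_0^{x_v}\mu_{uv},$$
where the $\alpha_v$ are step functions and each $\mu_{uv}$ is a positive step function on a finite rectangular grid. Root the tree at its branch vertex, or anywhere if there is none. Every other vertex has at most one child.

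We work outward from the root. For a player $v$ and $\xi\in(i-1,i)$, let $f_u$ be the functions that Lemma 3 provides for $(v,i)$.

If $v$ is the root, put
$$\mu_{vw}(\xi,y)=f_w'(y),\qquad\alpha_v(\xi)=\sum_{w\sim v}f_w(0).$$
Then $\partial_v\Phi=\sum_wf_w(x_w)$ at $x_v=\xi$.

Now let $v$ have parent $u$ and child $w$, with $\mu_{uv}$ already defined. Define $\Lambda_\xi$ on the range of $f_u$ by
$$\Lambda_\xi(f_u(y))=\int_0^y\mu_{uv}(y',\xi)\,dy',$$
and extend it to $\mathbb R$ with slope one. It is piecewise linear with positive slopes, and it depends on $\xi$ in a piecewise constant way. Put
$$\mu_{vw}(\xi,y)=\Lambda_\xi'(-f_w(y))\,f_w'(y),\qquad \alpha_v(\xi)=-\Lambda_\xi(-f_w(0)).$$
Then, at $x_v=\xi$,
$$\partial_v\Phi=\Lambda_\xi(f_u(x_u))-\Lambda_\xi(-f_w(x_w)).$$
If $v$ has no child, take $f_w=0$ and omit $\mu_{vw}$.

Only finitely many slopes occur. Hence, for all but finitely many values of $x_v$, the derivative $\partial_v\Phi$ has the sign of $g_{vi}$ and absolute value at least $c|g_{vi}|$, for some $c>0$. Changing $x_v$ alone to $x'_v$ therefore raises $\Phi$ by at least $c(x'_v-x_v)g_{vi_v}(x)$. The difference $\Phi(x')-\Phi(x)$ is the sum of these unilateral changes and of the terms $\int_{x_u}^{x'_u}\!\int_{x_v}^{x'_v}\mu_{uv}$. The latter are $O(\|x'-x\|_\infty^2)$. □

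For the rest of this section, fix a nondegenerate game with OC and DMR on a starlike network, and an FP process. By Lemmas 1 and 4, for each $h$ and all large $t$,
$$\Phi(y^h(t+1))-\Phi(y^h(t))\ge\frac{c\,D(t,t+h)-C}{h^2}. \tag{2}$$
Summing, we obtain for large $a$ and all $b>a$
$$c\sum_{t=a}^{b-1}D(t,t+h)\le h^2\bigl[\Phi(y^h(b))-\Phi(y^h(a))\bigr]+C(b-a). \tag{3}$$

The errors in (2) are not summable over $t$. However, they accumulate too slowly to carry $\Phi$ from one stationary value to a lower one.

**Lemma 5** *There is a number $\phi$ such that*
$$\varepsilon_L:=\limsup_{t\to\infty}|\Phi(y^L(t))-\phi|\longrightarrow0\qquad(L\to\infty).$$

*Proof* Let $K=\lceil\sqrt L\,\rceil$. Since $\Phi$ is bounded, (3) gives for large $a$
$$\sum_{j=0}^{K-1}E_L(a+jL)\le\frac1{L^3}\sum_{h<L}\ \sum_{t=a}^{a+KL-1}D(t,t+h)\le C',$$
with $C'$ independent of $L$. Call $t$ *good* if $E_L(t)\le C'/K$. Consecutive good times are eventually at most $2KL$ apart.

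By Lemma 2, at all late good times $\Phi(y^L(t))$ is within $\eta_L$ of the finite set $\Phi(Z)$, where $\eta_L\to0$. By (2), it falls by at most $2CK/L$ over any late interval of length at most $2KL$.

Take $L$ so large that $2\eta_L+2CK/L$ is smaller than every gap in $\Phi(Z)$. Along the late good times, the nearest element of $\Phi(Z)$ is then nondecreasing. So it eventually equals a constant $\phi_L$. Comparing any late time with the good times before and after it yields
$$\limsup_t|\Phi(y^L(t))-\phi_L|\le\eta_L+2CK/L.$$
Finally, $\|y^{L+1}(t)-y^L(t)\|=O(1/L)$ uniformly in $t$. Hence $\phi_{L+1}=\phi_L$ for all large $L$. □

We can now prove the main result.

**Theorem 1** *In a nondegenerate game with ordinal complementarities and diminishing marginal returns on a starlike network, every FP process converges to a Nash equilibrium.*

*Proof* Apply (3) with $b=a+L$. By Lemma 5,
$$\limsup_{a\to\infty}E_L(a)\le\frac1{cL^3}\sum_{h<L}\bigl(2h^2\varepsilon_h+CL\bigr)\longrightarrow0\qquad(L\to\infty).$$
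Let $\varepsilon>0$ be small. By Lemma 2, for large $L$ all late averages $y^L(t)$ lie within $\varepsilon$ of $Z$. Their steps have size $O(1/L)$ and $Z$ is finite. So they eventually stay within $\varepsilon$ of a single $z\in Z$.

By Lemma 1, the empirical distributions of play in a late window form the mixed profile identified with $y^L(t)$. Averaging over disjoint windows shows that every limit point of $\sigma(t)$ is within $O(\varepsilon)$ of the mixed profile $z$. Since $\varepsilon$ was arbitrary, $\sigma(t)$ converges.

A strategy with positive weight in the limit is a best response infinitely often, and hence a best response to the limit. □

Reversing the order of strategies for all players on one side of a link preserves DMR and nondegeneracy, and exchanges complements and substitutes on that link only. Theorem 1 therefore also applies if each link has strictly increasing differences for both of its players or strictly decreasing differences for both.

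## 5 Nonconvergence on Other Networks

As in Shapley's example, play will repeat itself on a geometrically growing time scale. Let $x(t)$, $t>0$, be a nonconstant right-continuous step function with values in the pure profiles. Assume that $x(\rho t)=x(t)$ for an integer $\rho\ge2$, and that in $[1,\rho]$ there are finitely many switches, all at rational times and between adjacent strategies. In this section put
$$G_{vi}(t)=\int_0^tg_{vi}(x(s))\,ds.$$

**Definition 4** The *required sign* for $(v,i)$ is positive while $x_v\ge i$ and negative while $x_v<i$. We call $x$ an *FP cycle* if every $G_{vi}$ has the required sign, except at the times when $v$ switches between $i-1$ and $i$.

**Lemma 6** *A game with an FP cycle does not have the FPP.*

*Proof* Multiply time by an integer $t_0$ so that all switches in $[t_0,\rho t_0]$ occur at even integers. The same then holds for all later switches. Let $\sigma(t)$ consist of the distributions of play over $(0,t)$. At the integers $t\ge t_0$ this is an FP process with play $x(t)$.

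At an odd time every best response is unique, but some component of $\sigma(t)$ is mixed. So $\sigma(t)$ lies outside the closed set of equilibria. It recurs at the times $\rho^nt$. □

From now on we label strategies in whatever way is convenient.

### 5.1 Rings

**Lemma 7** *For every $k\ge3$, the ring of length $k$ carries a nondegenerate game with OC and DMR that has an FP cycle. For $k\ge5$ the game has SC.*

*Proof* The players are $v\in\mathbb Z/k\mathbb Z$. We take $x_v(t)=x_0(t/\lambda^v)$ and $\rho=\lambda^k$. Each step will be taken once upward and once downward per period. It then suffices that, on both intervals between these switches, the gain has first the required sign and then the opposite sign, and integrates to zero.

*The case $k\ge5$.* The strategies are $0,1$, and $\lambda=4$. Let $x_0=1$ on $[1,32)$ and $x_0=0$ on $[32,4^k)$. The gain is $\alpha x_{v-1}+\beta x_{v+1}-1$. The two integrals vanish if
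$$7\alpha+28\beta=31,\qquad 3\cdot4^{k-1}\alpha+96\beta=4^k-32.$$
The solution has
$$\alpha=\frac{4^k-968/7}{3\cdot4^{k-1}-24}\in(1,4/3),\qquad\beta\in(0,1).$$
So the gain is positive if $x_{v-1}=1$ and negative if $x_{v-1}=0$. This gives the desired order of signs.

*The cases $k=3,4$.* The strategies are $-2,-1,1,2$.

- For $k=3$ take $\lambda=4$. Let $x_0$ equal $1,2,1$ on $[8,9)$, $[9,32)$, $[32,64)$, and put $x_0(8t)=-x_0(t)$.
- For $k=4$ take $\lambda=2$. Let $x_0$ equal $1,2,1$ on $[11,15)$, $[15,26)$, $[26,44)$, and put $x_0(4t)=-x_0(t)$.

At first, let gains depend only on the predecessor. In the table, all vectors are indexed by her strategies $-2,-1,1,2$. The last three rows list the times player $0$ spends at these strategies during one interval of the indicated kind.

| | $k=3$ | $k=4$ |
|---|---|---|
| gain from $-2\to-1$ | $(-2,-34,49,10)$ | $(-5,-44,77,8)$ |
| gain from $-1\to1$ | $(-6,-46,46,6)$ | $(-6,-72,72,6)$ |
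| gain from $1\to2$ | $(-10,-49,34,2)$ | $(-8,-77,44,5)$ |
| times while $x_1\ge1$ | $(184,8,32,0)$ | $(28,16,18,4)$ |
| times while $x_1=2$ | $(56,8,28,0)$ | $(0,8,14,0)$ |
| times while $x_1<2$ | $(128,256,320,1472)$ | $(44,80,128,176)$ |

The first three rows show DMR. The second row is orthogonal to the fourth, and the third is orthogonal to the last two. The remaining integrals vanish by the symmetry $x\mapsto-x$. The predecessor's strategy changes sign once in each interval, in the desired direction.

Now add $\varepsilon x_{v+1}$ to every gain. For each step the two time vectors are linearly independent, so an $O(\varepsilon)$ change in the tabulated gains restores both integrals. For small $\varepsilon$, signs and DMR persist. Each gain is negative when $x_{v-1}$ is in its lowest segment and positive when it is in its highest. On the middle segment it increases strictly in both neighbors. Thus OC holds.

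*Nondegeneracy.* In all these games a gain is nonzero whenever the predecessor plays a pure strategy. So a cell in which some but not all players mix has no solution. If all players mix and there is a solution, then in each equation the predecessor's coefficient exceeds the successor's, and both are positive. After a cyclic shift the matrix is strictly diagonally dominant, and hence nonsingular. □

### 5.2 Trees with Two Branch Vertices

Let $H_k$ be a path of length $k$ with two leaves attached to each end. In the next construction the path transmits one step from right to left and another from left to right, so that it acts like a ring. The leaves serve as timers.

**Lemma 8** *For every $k\ge3$, the tree $H_k$ carries a nondegenerate game with SC and DMR that has an FP cycle.*

*Proof* We use the same letter for a player and her strategy. The path is $p,y_1,\dots,y_{k-1},p'$. The leaves $a,b$ are attached to $p$, and $a',b'$ to $p'$. The strategy sets are
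$$p\in\{0,1,2,3\},\quad a\in\{0,2,3,5\},\quad b\in\{0,2,4,5\},\quad y_j\in\{-1,0,1\}.$$
Primed players have the same labels, *ordered in reverse*. The *mirror map* exchanges primed and unprimed players and replaces $y_j$ by $-y_{k-j}$. It reverses all orders, so it preserves SC and DMR.

*Step 1: The play.* Let $r$ be a large integer. Start from
$$(p,a,b)=(3,5,4),\qquad y_1=\dots=y_{k-1}=1,\qquad(p',a',b')=(2,3,5).$$
At the dates $r,r^2,r^3,\dots$ carry out the following moves, one per date.

1. $y_{k-1},\dots,y_1$ move to $0$, in this order.
2. $p\to2$, $a\to3$, $p\to1$, followed by $k$ dates without a move.
3. $a'\to2$, $p'\to1$, $a'\to0$, $p'\to0$.
4. $y_1,\dots,y_{k-1}$ move to $-1$, in this order.
5. $p'\to1$, $b'\to2$, $p'\to2$, $b'\to4$, $p'\to3$.
6. $b\to5$, $p\to2$.

There are also *fast moves*, timed in Step 2. Just after $p$ reaches $3$, the leaf $a$ climbs from $0$ to $5$. Just after $p$ reaches $0$, the leaf $b$ descends from $5$ to $0$. The primed leaves behave in the mirrored way.

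The list ends at the mirror image of the initial profile. Continue with the mirrored list, which completes one period. If the period has $N$ dates, put $\rho=r^N$ and extend the play by $x(\rho t)=x(t)$. Put $\eta=\rho^{-2}$.

*Step 2: The leaves.* Let
$$f(p)=\mathbf 1\{p=3\}+\eta p,\qquad F(t)=\frac1t\int_0^tf(p(s))\,ds.$$
Since $F\ge1/(2\rho)>2\eta$, the function $F$ rises strictly while $p=3$ and falls strictly at all other times. Let $\theta_3>\theta_2>\theta_1$ be its values at the three scheduled descents of $a$. Give $a$ the gains $f(p)-\theta_i$, which satisfy SC and DMR.

Her best response descends exactly on schedule. It ascends when $F$ passes the $\theta_i$ upward, and we take these rational times for her fast moves. Her first descent comes one date after $p$ leaves $3$, so $\theta_i=O(1/r)$. The fast moves therefore end within a factor $1+O(1/r)$ of the time at which $p$ reaches $3$.

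Treat $b$ in the same way, using $f(p)=-\mathbf 1\{p=0\}+\eta p$ and her three scheduled ascents. The primed leaves receive the mirrored gains.

*Step 3: The path.* Provisionally, let each gain be an index minus a threshold, as follows.

| player | index | thresholds |
|---|---|---|
| $p$ | $\varphi(y_1)+a+b$ | $5,7,9$ |
| $y_1$ | $\psi(p)+\chi(y_2)$ | $0,2$ |
| $y_j$, $2\le j\le k-2$ | $y_{j-1}+y_{j+1}$ | $-1,1$ |

Here $\varphi=(-1,0,5)$, $\chi=(-1,0,2)$ and $\psi=(-\eta,0,1,2)$, listed in increasing order of the argument. The players $p'$ and $y_{k-1}$ receive the mirrored gains. SC and DMR hold.

A *stretch* of a player is a maximal time interval on which her neighbors do not move. Omitting the intermediate values during fast moves, the indices on successive stretches are
$$\begin{aligned}
p:&\quad 14,\ 9^*,\ 7^*,\ 6,\ 7^*,\ 8,\ 7^*,\ 5^*,\ 0,\ 5^*,\ 7^*,\ 9^*;\\
y_1:&\quad 4,\ 2^*,\ 1,\ 0^*,\ -1,\ 0^*,\ 1,\ 0^\dagger,\ (-\eta)^\dagger,\ (2-\eta)^*,\ 2^\dagger,\ 3;\\
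y_j:&\quad 2,\ 1^*,\ 0,\ (-1)^*,\ -2,\ (-1)^*,\ 0,\ 1^*.
\end{aligned}$$
A player switches once in each starred stretch and nowhere else. A marked stretch belongs to the threshold that its index equals, up to $\eta$, and a switch crosses that threshold. Outside its own marked stretches, each provisional gain has the required sign and absolute value at least $1$.

At a switching time $t$, the neighbors' profile has been constant on $[t/r,t]$. So the player's beliefs are within $O(1/r)$ of that profile, and the relevant $G_{vi}(t)/t$ is $O(1/r)$.

For each threshold, the evaluations at its switching profiles are linearly independent functionals of the numbers $d^{vu}_i(j)$. Indeed, there are just two profiles, and they are distinct, except at the threshold $7$ of $p$ and its mirror image. There the profiles $(y_1,a,b)$ are
$$(0,3,4),\quad(-1,3,5),\quad(0,2,5),\quad(1,0,2).$$
The second and fourth each have a value of $y_1$ of their own, and the other two are distinct.

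We can therefore change the $d^{vu}_i(j)$ by rational amounts $O(1/r)$ so that every $G_{vi}$ vanishes exactly at its switching times. For each threshold of $y_1$ the two profiles differ in $y_2$, so we change only the terms in $y_2$. We treat $y_{k-1}$ symmetrically. Thus the small increment $\psi(1)-\psi(0)=\eta$ is retained, and SC and DMR persist.

It remains to check the signs of $G_{vi}$. Suppose one of its starred stretches begins at $t$. On $[t/r,t)$ the gain has the required sign and absolute value at least $1/2$. So $G_{vi}(t)$ has the required sign for large $r$. On the stretch $G_{vi}$ is affine and vanishes at the switch, so it has the required sign on both sides of the switch. Afterwards it moves away from zero until its next starred stretch, except possibly on the daggered stretches of $y_1$.

On the stretch $2^\dagger$, the gain exceeds the positive gain of the preceding stretch by $\eta$. So it has the required sign.

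The stretch $0^\dagger$ has the profile $(p,y_2)=(1,0)$, as does the first stretch $0^*$. In the latter, the switch comes $k+5$ dates after the start. Hence the gain at this profile is $O(r^{-k-5})$. The stretches $0^\dagger$ and $(-\eta)^\dagger$ together last only $k$ dates. If they begin at $t$, then $G_{vi}(t)=(1+O(1/r))\,t$, and during them it falls by only $O(r^{-5})\,t$. It stays positive, and the play is an FP cycle.

*Step 4: Nondegeneracy.* The cycle has two further properties.

(a) At each switch, the player's relevant gain is nonzero and none of her neighbors switches.

(b) For each $(v,i)$, the values of $G_{vi}$ at its switching times in one period are linearly independent functionals of the numbers $d^{vu}_i(j)$.

For the path, (b) follows from Step 3. For a leaf it says that her two switching beliefs differ. They do: the frequency of $p=0$ differs for $a$, and that of $p=3$ differs for $b$.

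Add a small rational constant to one gain $g_{vi}$. By (a), the zeros of $G_{vi}$ move slightly, to rational times. Move the switches of $v$ with them. By (b), small rational changes in the gains of her neighbors restore their switching equations. The result is again an FP cycle with (a), (b), SC and DMR. Only the gains of $v$ and of her neighbors have changed.

Now take a cell whose system is singular and solvable. Since the tree is bipartite, some nontrivial linear combination of the equations of pairwise nonadjacent players vanishes identically on the cell. Apply the perturbation to one gain that occurs in this combination. The other gains in it are unchanged, so the combination becomes a nonzero constant, and the system has no solution. The condition of Definition 3 is open for each cell, so we can treat the finitely many cells one after another. □

### 5.3 Arbitrary Networks

Lemmas 6, 7 and 8 give the following counterpart of Theorem 1.

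**Theorem 2** *Suppose a network contains a ring, or two branch vertices at distance at least three. Then it carries a nondegenerate game with OC and DMR that does not have the FPP. If it has no ring of length three or four, the game can be chosen with SC.*

*Proof* If the network has a ring, a shortest one is an induced subgraph. Otherwise it is a tree and contains an induced $H_k$ with $k\ge3$. Put the corresponding game on this subgraph.

Give each remaining player the strategies $0,1$ and the gain $-1+\varepsilon\sum_{u\sim v}x_u$, where strategies are again numbered from $0$. Add $\varepsilon x_u$ to the gains of every player in the subgraph, for each of her outside neighbors $u$.

For small $\varepsilon$ the outside players always prefer $0$, so the FP cycle persists. So do DMR and SC. For the two short rings, OC follows as in Lemma 7. A cell in which an outside player mixes has no solution. The system of every other cell is a small perturbation of one from the original game. So the game is nondegenerate, and Lemma 6 applies. □

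**Theorem 3** *For a network $\Gamma$ the following are equivalent.*

(i) *$\Gamma$ is starlike.*

(ii) *On every subdivision of $\Gamma$, all nondegenerate games with OC and DMR have the FPP.*

(iii) *On every subdivision of $\Gamma$, all nondegenerate games with SC and DMR have the FPP.*

*Proof* Subdivisions of starlike networks are starlike, so (i) implies (ii) by Theorem 1. Clearly (ii) implies (iii). If $\Gamma$ is not starlike, it has a ring or two branch vertices. Replace every link by a path of length three. Theorem 2 then shows that (iii) fails. □

## 6 Discussion

The theorem of Krishna and Berger extends to any number of players on a starlike network. Lemma 4 shows why one branch vertex does no harm. The root may choose the densities $\mu$ on all of her links. A player of degree two can accept any density on one link and compensate on the other. A second branch vertex cannot in general do so. Lemma 8 shows that this obstacle is real: an acyclic network does not guarantee convergence, even under strategic complementarities.

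Two limitations should be noted. First, the nonconvergent processes use specially chosen payoffs, weighted initial beliefs and tie-breaking. They refute the FPP, but we do not claim that they are stable. Second, the characterization in Theorem 3 is up to subdivision. Theorems 1 and 2 decide every individual network except the trees that have at least two branch vertices, any two of them at distance at most two. The smallest undecided case is the six-player tree $H_1$.
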